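# The Statistical Price of a Tree: Minimax Exponents for Global Optimal Dosage Rules With Continuous Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based dosage rules are valued because clinicians can read them, and much effort has gone into finding the global optimal tree. How many patients this readability costs has remained unclear. We determine the cost when each patient receives $T$ continuous doses, the effect curves are concave in the doses, and the covariates are high-dimensional and otherwise unrestricted. The goal is to come within $\varepsilon$ of the best tree of height $d$, using a response-adaptive trial. If the reported rule is a tree of height $k$, the minimax sample size, up to logarithmic factors, is $\varepsilon^{-2-T/2}$ for $d\le k<2d$, $\varepsilon^{-2-(T-1)/2}$ for $2d\le k<3d$, and $\varepsilon^{-2-\max(T-2,0)/2}$ for every fixed $k\ge 3d$. A forest needs only $\varepsilon^{-2}$ patients. Thus a tree of bounded height attains the root-$n$ rate if and only if $T\le 2$. For three or more doses, any tree that attains it must have height polynomial in the sample size. The gap between trees and forests carries over to multi-stage regimes.

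## 1 Introduction

A dynamic treatment regime (DTR) assigns treatments according to each patient's characteristics. When the treatment is a dose, a decision tree is an attractive format, since it gives a short list of subgroups and one prescription for each. Wang and Wang (2023) proposed GoDoTree for this task. Their method estimates an effect curve for every patient and then searches non-greedily for the global optimal tree. It treats the choice between a tree and a black box as a matter of interpretability and computation. We ask whether this choice also changes how much data is needed, even when computation is free.

The related literature has two branches. The first learns dosage rules from a fixed data set (Laber and Zhao, 2015; Chen, Zeng and Kosorok, 2016; Kallus and Zhou, 2018; Ai, Fang and Xie, 2024). These methods smooth over the dose, and their guarantees are nonparametric. The second lets the dose depend on earlier outcomes. For one Lipschitz dose, Krishnamurthy et al. (2020) obtain average regret $n^{-1/3}$ against a general class of rules. Without covariates, concavity gives the rate $n^{-1/2}$ in every fixed dimension (Agarwal et al., 2013; Bubeck and Eldan, 2016; Bubeck, Eldan and Lee, 2017). Akhavan et al. (2024) add covariates on which the curves depend smoothly. To our knowledge, none of this work determines how the rate depends on the form of the rule that must be reported.

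The closest phenomenon occurs in least squares aggregation. There, selecting one member of a nonconvex class is slower than competing with the class (Lee, Bartlett and Williamson, 1998), and mixing two members removes the gap (Audibert, 2007). Dosage trees behave differently. The table gives the exponent $\rho$ for which $\varepsilon^{-\rho}$ patients are necessary and sufficient, up to logarithmic factors.

| Design | Reported rule | $T=1$ | $T=2$ | $T\ge3$ |
|---|---|---|---|---|
| non-adaptive | any | $3$ | $4$ | $T+2$ |
| adaptive | tree, $d\le k<2d$ | $5/2$ | $3$ | $T/2+2$ |
| adaptive | tree, $2d\le k<3d$ | $2$ | $5/2$ | $T/2+3/2$ |
| adaptive | tree, fixed $k\ge3d$ | $2$ | $2$ | $T/2+1$ |
| adaptive | forest | $2$ | $2$ | $2$ |

Doubling the height removes one dose dimension from the problem. Tripling it removes a second. No further bounded increase removes a third, although a forest removes all of them.

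The three middle rows, with both their upper and lower bounds, are the contribution of this paper. The first row follows from standard arguments, and the last adapts the one-dimensional kernel of Bubeck, Eldan and Lee (2017). We prove both so that the comparison is self-contained. Our upper bounds use the information-ratio method of Russo and Van Roy (2016), combined with minimax duality as in Bubeck et al. (2015). Our lower bounds use moment matching, in the spirit of Lepski, Nemirovski and Spokoiny (1999).

Section 2 gives the model and the main theorem. Section 3 presents the upper bounds and Section 4 the lower bounds. Section 5 treats multi-stage regimes, and Section 6 discusses the limitations. Proofs are in the Appendix.

## 2 Dosage Trees With Concave Effect Curves

We begin with covariates observed at baseline. Let $X\in\{0,1\}^p$ record the answers to $p$ candidate splitting questions. A prescription is a vector $a\in\mathcal A=[0,1]^T$, which may be a schedule for $T$ visits or a combination of $T$ drugs. The counterfactual outcome is $Y^a\in[0,1]$, and $\mu(x,a)=\mathbb E[Y^a\mid X=x]$ is the individual level effect curve.

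Let $\Theta$ be the set of concave functions $\mathcal A\to[0,1]$ that are 1-Lipschitz in the Euclidean norm $|\cdot|$. Our only assumption on the population is
$$\mu(x,\cdot)\in\Theta\quad\text{for every }x.$$
The law of $X$ and the dependence of $\mu$ on $x$ are arbitrary. In particular, the best unrestricted rule need not be a tree. After a change of sign and scale, the quadratic curves in the second simulation of Wang and Wang (2023) belong to $\Theta$.

Let $\mathcal G_k$ be the set of trees of height at most $k$ that split on coordinates of $X$ and carry a point of $\mathcal A$ at each leaf. A *forest* is a finite average of members of $\mathcal G_d$. The value of a rule is $V(g)=\mathbb E\mu(X,g(X))$, and the benchmark is the global optimum $V_d^*=\sup_{g\in\mathcal G_d}V(g)$.

A trial enrolls $n$ independent patients in turn. An *adaptive* design chooses $A_i$ from $X_i$, the earlier data and external randomization, and then observes $Y_i=Y_i^{A_i}$. A *non-adaptive* design does not use outcomes to choose doses. This covers an observational study with a fixed propensity and no unmeasured confounding. At the end, the trial reports a rule $\hat g$. Define
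$$R_n(k)=\inf_{\text{adaptive design},\ \hat g\in\mathcal G_k}\ \sup_{\text{population}}\ \mathbb E\{V_d^*-V(\hat g)\}.$$
Define $R_n(\mathrm{forest})$ in the same way with $\hat g$ a forest. Define $R_n^{\mathrm{fix}}$ with a non-adaptive design and an unrestricted $\hat g$. For an integer $m\ge1$, put
$$s(m)=\max\{T+1-\min(m,3),\,0\}.$$
The constants $c,C$ depend only on $T$ and $d$ and may change from line to line.

**Theorem 2.1 (Minimax Exponents).** *Fix $T\ge1$ and $k\ge d\ge1$, and let $m=\lfloor k/d\rfloor$. Suppose $p\ge n$ and $\log p=O(\log n)$. Then, up to factors polynomial in $\log n$,*
$$R_n(k)\asymp n^{-2/\{4+s(m)\}},\qquad R_n(\mathrm{forest})\asymp n^{-1/2},\qquad R_n^{\mathrm{fix}}\asymp n^{-1/(T+2)}.$$

The upper bounds hold for every $p$, with a factor $\sqrt{\log(pn)}$. Theorem 4.1 gives the number of covariates that the lower bounds require, and also allows $k$ to grow with $n$.

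## 3 Learning a Tree From Individual Level Effect Curves

### 3.1 Reduction to a Single Patient

Let $\mathcal A_n=\{0,1/n,\dots,1\}^T$. A *configuration* consists of a probability vector $\pi$ on finitely many indices $g$, points $a_g\in\mathcal A$, and a reference curve $\bar\theta\in\Theta$. Write $\bar a_r$ for the average of $r$ independent draws of $a_g$ under $\pi$. For curves $\theta_g\in\Theta$ and a distribution $Q$ on $\mathcal A_n$, let
$$v(Q)=\sum_g\pi(g)\int(\theta_g-\bar\theta)^2\,dQ .$$
We say that $\mathrm I(r,\alpha,K)$ holds if every configuration admits a $Q$ such that, for all curves $\theta_g\in\Theta$,
$$\sum_g\pi(g)\,\theta_g(a_g)\ \le\ \mathbb E\,\bar\theta(\bar a_r)+\alpha+\sqrt{K\,v(Q)}.\tag{1}$$

In the application, $g$ is a candidate for the optimal tree and $a_g$ is its prescription for the current patient. The curve $\theta_g$ is what we would expect for this patient if $g$ were optimal. Inequality (1) says that either an average of $r$ candidates is already good, or a dose drawn from $Q$ is informative about the optimal tree.

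Let $\mathcal G$ be the finite set of trees in $\mathcal G_d$ with doses in $\mathcal A_n$. Then $\log|\mathcal G|\le C\log(pn)$. Given a prior on populations, let $G^*$ be the best member of $\mathcal G$.

> **Algorithm 1: Trial design for a given prior**
>
> 1. Before patient $i$, compute the posterior law $\pi_i$ of $G^*$.
> 2. Observe $X_i$. Form the configuration with $\pi=\pi_i$, $a_g=g(X_i)$, and $\bar\theta$ the posterior mean of $\mu(X_i,\cdot)$.
> 3. Draw $A_i$ from the distribution $Q$ in (1). Record a Bernoulli variable with mean $Y_i$.
> 4. After $n$ patients, choose $i$ uniformly and report the average of $r$ independent trees drawn from $\pi_i$.

An average of $r$ trees of height $d$ is a tree of height $rd$. The next theorem also removes the dependence on the prior.

**Theorem 3.1 (Reduction).** *Suppose $\mathrm I(r,\alpha,K)$ holds with $K\ge1$. Then some design reports an average $\hat g$ of $r$ trees from $\mathcal G_d$ such that, in every population,*
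$$\mathbb E\{V_d^*-V(\hat g)\}\le\alpha+C\sqrt{K\log(pn)/n}.$$
*If one $Q$ serves all configurations, the design is non-adaptive.*

### 3.2 What a Second and a Third Tree Provide

**Theorem 3.2 (Exploration Inequalities).** *Let $n\ge3$ and $1/n\le\varepsilon\le1/2$. Then $\mathrm I(r,\alpha,K)$ holds in the following cases.*

*(a) $r\in\{1,2,3\}$, $\alpha=C\varepsilon\log n$ and $K=C(\log n)^9\varepsilon^{-s(r)/2}$.*

*(b) $r=n$, $\alpha=Cn^{-1/2}$ and $K=C(\log n)^T$.*

*(c) $r=1$, $\alpha=C\varepsilon$ and $K=C\varepsilon^{-T}$, with one $Q$ for all configurations.*

To obtain the upper bounds in Theorem 2.1, apply Theorem 3.1. In (a), take $r=\min(m,3)$ and $\varepsilon=n^{-2/\{4+s(m)\}}$. In (c), take $\varepsilon=n^{-1/(T+2)}$.

Part (a) is the main step. A concave curve in $T$ dimensions has about $\varepsilon^{-T/2}$ nearly flat pieces, and with one tree we check all of them. With two trees, any bending along the segment between two prescriptions makes their average better. This gain pays for extrapolating along the segment, so it is enough to check a few hyperplanes. With three trees, bending within those hyperplanes also produces a gain, which pays for one more dimension.

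## 4 Populations That Are Hard for Every Tree

**Theorem 4.1 (Lower Bound).** *Let $m=\lfloor k/d\rfloor\ge1$, and suppose $s=s(m)\ge1$. Put $M=\lceil n^{s/(s+4)}\rceil$. If $p\ge dM$ and $M\ge64m$, then*
$$R_n(k)\ge c\,m^{-5}\,n^{-2/(s+4)}.$$

The bound holds even if the law of $X$ is known. For $T\ge3$, it shows that every height $k=n^{o(1)}$ has the same exponent as $k=3d$. It also shows that the root-$n$ rate requires a height of at least $n^{(T-2)/\{10(T+2)\}-o(1)}$.

The proof builds a population in which $M$ trees of height $d$ are tied and no tree of height $k$ does better. Each of the tied trees uses its own facet of a polyhedral effect curve. One facet is then raised slightly, and the trial must find it.

The difficulty is that a deeper tree can usually combine several candidates and gain more than the raised facet is worth. We prevent this by adding patients with affine effect curves. Their moments are chosen so that reading further covariates brings no gain.

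The remaining lower bounds of Theorem 2.1 are elementary.

**Proposition 4.2 (Two-Point Bounds).** *For every design and every form of reported rule, the worst-case regret is at least $cn^{-1/2}$. Moreover, $R_n^{\mathrm{fix}}\ge cn^{-1/(T+2)}$.*

## 5 Optimal Dose Finding in Dynamic Treatment Regimes

Now let the coordinates of $X$ arrive over $T$ stages, with dose $a_t$ chosen at stage $t$. We assume that the doses do not affect these tailoring covariates. They may affect the outcome in any way that keeps $\mu(x,\cdot)\in\Theta$. A *regime of height $k$* is a sequence $(g_1,\dots,g_T)$ in which $g_t$ is a tree of height at most $k$ on the covariates available at stage $t$. The benchmark is the global optimum over regimes of height $d$. At stage $t$, the design may use only the covariates that have arrived.

**Theorem 5.1 (Multi-Stage Regimes).**

*(a) Some design reports an average of $n$ regimes of height $d$ whose expected regret is at most $C(\log n)^{T/2}\sqrt{\log(pn)/n}$.*

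*(b) Let $T\ge3$ and $d\le k\le cn^{1/5}$. Suppose $n\ge C$ and at least $n$ covariates are available at baseline. Every design that reports a regime of height $k$ has worst-case regret at least $ck^{-5}n^{-2/(T+2)}$. This remains true if the reported trees may also split on earlier doses.*

*(c) Suppose all covariates are available at baseline and $\log p=O(\log n)$. Then height $3d$ attains the rate $n^{-\min\{1/2,\,2/(T+2)\}}$ up to logarithmic factors.*

In this model, the number of stages enters the exponent of an adaptive trial only because the reported regime must consist of trees.

## 6 Discussion

With continuous doses, the demand for a readable rule has a statistical cost that no improvement in tree search can remove. For a single dose the remedy is inexpensive: identifying the best tree of height $d$ takes $\varepsilon^{-5/2}$ patients, while matching it with a tree of height $2d$ takes $\varepsilon^{-2}$. For two doses, height $3d$ is needed. For three or more doses, no bounded height is enough.

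The results concern minimax rates. The designs come from a minimax theorem, and we make no claim that they can be computed efficiently. The constants depend on $T$ and $d$, and the logarithmic factors have not been optimized. The lower bounds use a number of covariates polynomial in $n$, so the rates for fixed $p$ can be better. When covariates arrive in stages, we have not determined the exact exponent at each height. Our upper bounds also do not cover tailoring covariates that respond to earlier doses.

## Appendix

### A. Proof of Theorem 3.1

Rounding the doses of a tree to $\mathcal A_n$ costs at most $\sqrt T/n$, so it suffices to compete with $G^*$. Fix a finitely supported prior and run Algorithm 1. We write $Y$ for the recorded binary outcome.

Condition on the data before patient $i$, and drop the index $i$. Let $\pi(g\mid x)$ be the posterior of $G^*$ after also observing $X=x$. Put
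$$\theta_{g,x}=\mathbb E[\mu(x,\cdot)\mid G^*=g,X=x],\qquad \bar\theta_x=\mathbb E[\mu(x,\cdot)\mid X=x],$$
with $\theta_{g,x}=\bar\theta_x$ when $\pi(g\mid x)=0$. These curves belong to $\Theta$.

The dose $A$ is independent of the population given $X$. Hence the mutual information supplied by this patient is
$$I=I_1+I_2,\qquad I_1=I(G^*;X),\quad I_2=I(G^*;Y\mid X,A).$$
By Pinsker's inequality,
$$\mathbb EV(G^*)=\mathbb E\sum_g\pi(g\mid X)\theta_{g,X}(g(X))\le \mathbb E\sum_g\pi(g)\theta_{g,X}(g(X))+\sqrt{I_1/2}.$$
If $\hat g_i$ is the average of $r$ draws from $\pi$, then $\mathbb EV(\hat g_i)=\mathbb E\bar\theta_X(\hat g_i(X))$.

Next we bound $v(Q)$. We have
$$\pi(g)\le2\pi(g\mid x)+2\{\sqrt{\pi(g)}-\sqrt{\pi(g\mid x)}\}^2.$$
The first term contributes at most $I_2$ to $\mathbb Ev(Q)$, by Pinsker's inequality for Bernoulli laws. The second contributes at most $2I_1$, because squared Hellinger distance is at most Kullback–Leibler divergence. Thus $\mathbb Ev(Q)\le2I$, and (1) gives
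$$\mathbb E\{V(G^*)-V(\hat g_i)\}\le\alpha+3\sqrt{KI}.$$
By the chain rule, the expected values of $I$ over the $n$ patients sum to at most $\log|\mathcal G|$. The Bayes regret is therefore at most $\alpha+3\sqrt{K\log|\mathcal G|/n}$.

Covariates, doses, recorded outcomes and possible reports all range over finite sets. So there are finitely many deterministic strategies, and Algorithm 1 is a mixture of them. Since the bound holds for every finitely supported prior, the minimax theorem provides one mixture that satisfies it in every population. If $Q$ is fixed, apply the minimax theorem to the reporting rule alone. ∎

### B. Proof of Theorem 3.2(a) and (c)

**From finite sets of doses to a design.** Suppose the indices $g$ are divided into $N_0$ groups, where group $j$ has mass $\delta_j$ and a finite set $F_j\subset\mathcal A$. For $g$ in group $j$, let
$$\Delta_g=\max_{F_j}|\theta_g-\bar\theta|.$$
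Let $Q$ choose a group uniformly, choose a point of its set uniformly, and round that point to $\mathcal A_n$. Bound each squared maximum by a sum of squares and apply Cauchy–Schwarz. This gives
$$\sum_g\pi(g)\Delta_g\le C/n+N_0\Big\{\max_j(\delta_j|F_j|)\,v(Q)\Big\}^{1/2}.\tag{2}$$
Part (c) follows by taking one group, with an $\varepsilon$-net of $\mathcal A$ as its set.

For (a), we may assume that $\bar\theta$ is smooth, concave and 1-Lipschitz on $\mathbb R^T$. To arrange this, extend it by $y\mapsto\sup_a\{\bar\theta(a)-|y-a|\}$ and mollify at scale $1/n$. Both $\bar\theta$ and each $\Delta_g$ change by at most $1/n$, and we return to the original curve before applying (2).

Let $\mathcal L$ be the compact convex set of affine functions $\ell$ with $|\nabla\ell|\le1$ and $\bar\theta\le\ell\le 3+10\sqrt T$ on $\mathcal A$. It contains the tangent planes at points of $\mathcal A$, and their upward shifts by at most $1+8\sqrt T$. Write
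$$D_y(\ell)=\ell(y)-\bar\theta(y),\qquad J(y,z)=\bar\theta\Big(\frac{y+z}2\Big)-\frac{\bar\theta(y)+\bar\theta(z)}2 .$$

The first lemma uses a maximal simplex, as in the barycentric spanners of Awerbuch and Kleinberg (2008).

**Lemma B.1.** *Let $\ell\in\mathcal L$, and suppose $S=\{y\in\mathcal A:D_y(\ell)\le\eta\}$ is nonempty. There is a set $F(\ell,\eta)\subset S$ of at most $T+2$ points with the following property. If $\theta\in\Theta$ and $a=y+N(y-y')\in\mathcal A$, where $y,y'\in S$ and $N\ge0$, then*
$$\theta(a)\le\ell(a)+C(1+N)\Big(\eta+\max_{F(\ell,\eta)}|\theta-\bar\theta|\Big).$$

*Proof.* The set $S$ is compact and convex. Choose a simplex in $S$ of maximal volume within the affine hull of $S$. Let $F(\ell,\eta)$ consist of its vertices and its centroid $o$.

By maximality, points of $S$ have barycentric coordinates in $[-1,1]$. Hence those of $a$ are at most $1+2N$ in absolute value. With $\lambda=(T+1)(1+2N)$, the point $w=o-(a-o)/\lambda$ lies in the simplex. Concavity of $f=\theta-\ell$ gives $f(a)\le(1+\lambda)f(o)-\lambda f(w)$.

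Let $\Delta$ be the maximum in the statement. Then $f(o)\le\Delta$. At each vertex $f\ge-\eta-\Delta$, so the same holds at $w$. ∎

We use the following theorem of Bronshtein and Ivanov (1975). If a compact convex set $U\subset\mathbb R^q$ lies in a ball of radius $R$, and $0<\varepsilon\le1$, then $U$ contains at most $C(q,R)\varepsilon^{-(q-1)_+/2}$ points whose convex hull is within Hausdorff distance $\varepsilon$ of $U$.

**Lemma B.2.** *Let $H$ be either $\mathcal A$ or its intersection with a hyperplane $\{y_t=\text{constant}\}$, and let $q=\dim H$.*

*(i) There are at most $C\varepsilon^{-q/2}$ members of $\mathcal L$ such that each $y\in H$ has $D_y(\ell)\le C\varepsilon$ for one of them.*

*(ii) Given $z\in H$ and $0<\zeta\le1$, there are at most $C\zeta^{-1}(\log n)\,\varepsilon^{-(q-1)_+/2}$ members of $\mathcal L$ such that each $y\in H$ has $D_y(\ell)\le C\{\zeta J(y,z)+\varepsilon\}$ for one of them.*

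*Proof.* The restrictions to $H$ of the members of $\mathcal L$ form a bounded compact convex subset of $\mathbb R^{q+1}$. Apply the cited theorem and choose preimages in $\mathcal L$. Evaluation at $y$ is linear, and the tangent plane at $y$ has $D_y=0$. This proves (i).

For (ii), consider the slices $\{\ell\in\mathcal L:D_z(\ell)=\varepsilon(1+\zeta)^j\}$ for $j\ge0$. At most $C\zeta^{-1}\log n$ are nonempty. The restrictions to $H$ of each slice form a set of dimension at most $q$, and we apply the cited theorem to each such set. It remains to find, for each $y$, a member of some slice with $D_y\le\varepsilon+8\zeta J$, where $J=J(y,z)$.

Let $\ell_0$ be the tangent plane at $y$ shifted upward by $\varepsilon$, and put $\xi=D_z(\ell_0)\ge\varepsilon$.

If $\xi\le8J$, shift $\ell_0$ upward to the next slice. This costs at most $\zeta\xi\le8\zeta J$.

If $\xi>8J$, let $\ell_1$ be the tangent plane at $(y+z)/2$, so that $D_y(\ell_1)+D_z(\ell_1)=2J$. The largest slice level not exceeding $\xi$ is at least $\xi/(1+\zeta)$, which exceeds $D_z(\ell_1)$. Hence $(1-w)\ell_0+w\ell_1$ lies in that slice for some $w\in[0,1]$ with $w\le\zeta\xi/(3\xi/4)\le2\zeta$. Its gap at $y$ is at most $\varepsilon+4\zeta J$. ∎

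**One tree.** Apply Lemma B.2(i) with $H=\mathcal A$, and then Lemma B.1 with $N=0$ and $\eta=C\varepsilon$. We obtain one set of size $C\varepsilon^{-T/2}$ for which $\theta_g(a_g)\le\bar\theta(a_g)+C(\varepsilon+\Delta_g)$. Inequality (2) completes this case.

**Two and three trees.** Let $a=a_g$, $a'$ and $b$ be independent draws from the configuration. We construct a design for each value of $b$ and then average over $b$. This is legitimate because $v(Q)$ is linear in $Q$ and the square root is concave. Call the pair $(a,b)$ *long* if $\|a-b\|_\infty>\varepsilon$.

*Step 1: a nearly flat interval.* For a long pair, let
$$\varphi(u)=\bar\theta(a+u(b-a)),\qquad\nu(du)=-\varphi''(u)\,du .$$
The measure $\nu$ has mass at most $2\sqrt T$ on $[0,1]$. Fix a constant $\gamma\in(0,1]$, chosen in Step 3. Divide $[1/4,3/8]$ into $N_1=\lceil C\gamma^{-1}\log n\rceil$ intervals of length $3h$, so that $h\asymp1/\log n$.

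Let $\omega_j$ be the $\nu$-mass of interval $j$, and let $\sigma_j$ be the mass between its right endpoint and $1/2$. Some $j$ satisfies
$$\omega_j\le\gamma\sigma_j+\varepsilon.\tag{3}$$
Otherwise $\sigma_{j-1}>(1+\gamma)\sigma_j+\varepsilon$ for all $j$, where $\sigma_0=\nu[1/4,1/2]$. This would give $\sigma_0>\varepsilon(1+\gamma)^{N_1-1}>2\sqrt T$.

Fix such a $j$ for every ordered long pair, and write $\omega=\omega_j$ and $\sigma(a,b)=\sigma_j$. For other pairs set $\sigma(a,b)=0$.

*Step 2: hyperplanes.* Given $b$, consider the hyperplanes
$$\{y:\ y_t=b_t\pm(\varepsilon/2)(1+h)^i\},\qquad 1\le t\le T,\ i\ge0.$$
At most $C\log^2n$ of them meet $\mathcal A$. For a long pair, choose $t$ with $|a_t-b_t|>\varepsilon$. As $u$ runs over the middle third of the chosen interval, $(1-u)|a_t-b_t|$ stays above $\varepsilon/2$ and varies by a factor of at least $1+h$. So for some $u_0$ in that middle third, the point $y(a)=a+u_0(b-a)$ lies on one of the hyperplanes.

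Group the indices by this hyperplane $H$, and let $\delta_H$ be the mass of the group. Step 4 or Step 5 will give each group a finite family $\mathcal L_H\subset\mathcal L$. Its set of doses is
$$F_H=\bigcup_{\ell\in\mathcal L_H}\ \bigcup_{\eta=2^i\varepsilon\le C,\ i\ge0}F(\ell,\eta),$$
where we omit terms for which the set $S$ of Lemma B.1 is empty. Thus $|F_H|\le C|\mathcal L_H|\log n$. The indices whose pairs are not long form one more group, with set $\{b\}$.

*Step 3: extrapolation.* For a long pair, choose $\ell\in\mathcal L_H$ to minimize $e=D_{y(a)}(\ell)$. The function $D(u)=\ell(a+u(b-a))-\varphi(u)$ is nonnegative, has second derivative $\nu$, and equals $e$ at $u_0$. Taylor's formula and $D(u_0\pm h)\ge0$ give
$$D(u_0+h)\le2e+h\omega,\qquad -D'(u_0)\le e/h+\omega.$$

Put $\tau(a,b)=\varphi(1/2)-\varphi'(1/2)/2$. The function $\varphi(u)-u\varphi'(u)$ has derivative $-u\varphi''(u)\ge0$. Therefore
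$$\ell(a)=\varphi(u_0)-u_0\varphi'(u_0)+e-u_0D'(u_0)\le\tau(a,b)-\sigma(a,b)/4+2e/h+\omega.$$

Apply Lemma B.1 to the points with parameters $u_0$ and $u_0+h$. Take $N=u_0/h$, and take $\eta$ to be the smallest of the levels $2^i\varepsilon$ that is at least $2e+h\omega$. We obtain
$$\theta_g(a)\le\tau(a,b)-\sigma(a,b)/4+C_1\omega+(C_1/h)(e+\varepsilon+\Delta_g).$$
Here $C_1\ge1$ depends only on $T$, and not on $\gamma$ or $h$. Set $\gamma=1/(8C_1)$ and use (3). Then
$$\theta_g(a)\le\tau(a,b)-\sigma(a,b)/8+(C/h)(e+\varepsilon+\Delta_g).$$
For a pair that is not long, this inequality holds with $e=0$, by the Lipschitz property and $\tau(a,b)\ge\bar\theta(a)$.

Since $\tau(a,b)+\tau(b,a)=2\bar\theta\{(a+b)/2\}$, averaging over $a$ and $b$ yields
$$\mathbb E\theta_g(a_g)\le\mathbb E\bar\theta(\bar a_2)-\mathbb E\sigma/8+(C/h)(\mathbb Ee+\varepsilon+\mathbb E\Delta_g).\tag{4}$$

*Step 4: two trees.* Take $\mathcal L_H$ from Lemma B.2(i). Then $e\le C\varepsilon$ and $|F_H|\le C\varepsilon^{-(T-1)/2}\log n$. Inequalities (2) and (4) prove the case $r=2$.

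*Step 5: three trees.* Let $\Gamma(a,a',b)$ be the value of $\bar\theta$ at the centroid of $a,a',b$, minus its average over the three pairwise midpoints. Then
$$\Gamma\ge0,\qquad \mathbb E\Gamma=\mathbb E\bar\theta(\bar a_3)-\mathbb E\bar\theta(\bar a_2).$$
Let $\ell^*$ be the tangent plane at the centroid. Its gaps at the three midpoints are nonnegative and average to $\Gamma$, so each is at most $3\Gamma$.

For a long pair $(a,b)$, let $D^*(u)$ be the gap of $\ell^*$ at $a+u(b-a)$. Since $D^*(5/8)\ge0$ and $\nu[1/2,5/8]\le\sigma(b,a)$, we have
$$-(D^*)'(1/2)\le8D^*(1/2)+\sigma(b,a).$$
Expand $D^*$ from $1/2$ back to $u_0\ge1/4$ and use (3). This gives
$$D^*(u_0)\le3D^*(1/2)+\tfrac14\{\sigma(b,a)+\sigma(a,b)+\omega\}\le9\Gamma+\sigma(a,b)+\sigma(b,a)+\varepsilon.$$
The same bound holds with $a'$ in place of $a$. Because $\ell^*\ge\bar\theta$, the quantity $J(y(a),y(a'))$ is at most the average of the gaps of $\ell^*$ at $y(a)$ and $y(a')$. It follows that
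$$\mathbb E_b\sum_H\sum_{g,g'\in H}\pi(g)\pi(g')\,J\big(y(a_g),y(a_{g'})\big)\le9\,\mathbb E\Gamma+2\,\mathbb E\sigma+\varepsilon.\tag{5}$$

In each group of positive mass, choose $z_H$ among the points $y(a_{g'})$ to minimize $\sum_{g\in H}\pi(g)J(y(a_g),z_H)$. This minimum, multiplied by $\delta_H$, is at most the double sum for $H$ in (5). Take $\mathcal L_H$ from Lemma B.2(ii) with $z=z_H$ and $\zeta=c_1h\delta_H$. Then
$$\mathbb Ee\le Cc_1h\,(9\,\mathbb E\Gamma+2\,\mathbb E\sigma)+C\varepsilon.$$
For a sufficiently small constant $c_1$, inequality (4) becomes
$$\mathbb E\theta_g(a_g)\le\mathbb E\bar\theta(\bar a_3)+(C/h)(\varepsilon+\mathbb E\Delta_g).$$

Finally, $\delta_H|F_H|\le C(\log n)^3\varepsilon^{-(T-2)_+/2}$, since the factor $1/\delta_H$ in the size of $\mathcal L_H$ cancels. Inequality (2), with $N_0\le C\log^2n$, proves the case $r=3$. ∎

### C. Proof of Theorem 3.2(b)

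We apply the kernel of Bubeck, Eldan and Lee (2017) one coordinate at a time. Draw $G\sim\pi$ and independent uniform variables $U_1,\dots,U_T$ on $[0,1]$. Starting from $Z_0=a_G$, define
$$M_t=\mathbb E[Z_{t-1}\mid B_1,\dots,B_{t-1}],\quad Z_t=M_t+U_t(Z_{t-1}-M_t),\quad B_t=\lfloor n(Z_t)_t\rfloor .$$
Also put $M_{T+1}=\mathbb E[Z_T\mid B_1,\dots,B_T]$.

The sequence $M_t$ is a martingale. After step $t$, coordinate $t$ of every later $Z$ and $M$ stays in the interval indexed by $B_t$. Hence $|Z_T-M_{T+1}|\le\sqrt T/n$.

By concavity, $2\mathbb E\theta_G(Z_t)\ge\mathbb E\theta_G(Z_{t-1})+\mathbb E\theta_G(M_t)$. Iterating gives
$$\mathbb E\theta_G(a_G)\le2^T\mathbb E\theta_G(M_{T+1})-\sum_{t=1}^T2^{t-1}\mathbb E\theta_G(M_t)+C/n.\tag{6}$$
Since $\mathbb E\bar\theta(M_t)$ is nonincreasing in $t$, the right side with $\bar\theta$ in place of $\theta_G$ is at most $\bar\theta(M_1)+C/n$. This in turn is at most $\mathbb E\bar\theta(\bar a_n)+Cn^{-1/2}$.

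It remains to bound the cost of the replacement. Given all earlier variables, $(Z_t)_t$ is uniform on a segment with endpoint $(M_t)_t$. The $j$th interval on either side of the one containing this endpoint has probability at most $1/j$. These bounds depend only on $B_1,\dots,B_{t-1}$. Together with the bound $1$ for the central interval, they sum to at most $\Lambda=3+2\log n$. For $B=(B_1,\dots,B_{t-1})$ we therefore have
$$\sum_{g,\beta}\frac{\pi(g)\,\mathbb P(B=\beta\mid G=g)^2}{\mathbb P(B=\beta)}\le\sum_\beta\max_g\mathbb P(B=\beta\mid G=g)\le\Lambda^T .$$

Let $Q_t$ be the law of $M_t$ rounded down to $\mathcal A_n$. Cauchy–Schwarz gives
$$|\mathbb E(\theta_G-\bar\theta)(M_t)|\le C/n+\{\Lambda^Tv(Q_t)\}^{1/2}.$$
Substitute this into (6), and take $Q$ to be the average of $Q_1,\dots,Q_{T+1}$. ∎

### D. Proof of Theorem 4.1

**Lemma D.1.** *Let $\ell_0,\dots,\ell_M$ be affine functions whose coefficient vectors in $\mathbb R^{T+1}$ have norm at most $B$. There is a joint law of $S\in\{0,1\}^M$ and a random affine function $L$, with coefficients bounded by $CBm^4$, such that*
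$$\mathbb EL=\ell_0,\qquad\mathbb E[LS_j]=\ell_j,\qquad\mathbb E\Big[L\prod_{j\in I}S_j\Big]=0\quad\text{for }2\le|I|\le m.$$

*Proof.* Markov's inequality states that $\|P'\|_\infty\le2m^2\|P\|_\infty$ for polynomials $P$ of degree at most $m$ on $[0,1]$. Applying it also to the antiderivative of $P$ gives
$$|P(0)|,\ |P'(0)|\le4(m+1)^4\|P\|_1 .$$
By the Hahn–Banach theorem, there are functions $\psi_0,\psi_1$, bounded by $4(m+1)^4$, with $\int_0^1\psi_i(\lambda)\lambda^j\,d\lambda=1\{i=j\}$ for $0\le j\le m$.

Identify affine functions with their coefficient vectors, and put $B'=B\sqrt{T+1}$. Draw $\lambda$ uniformly on $[0,1]$ and, independently, $U$ uniformly on $\{-1,1\}^{T+1}$. Given these, let the $S_j$ be independent with means $\lambda(1+\langle U,\ell_j\rangle/B')/2$. Then
$$L=\psi_0(\lambda)\ell_0+2B'\psi_1(\lambda)U$$
has the required moments. ∎

*Step 1: the facets.* Let $\eta=c_0n^{-2/(s+4)}$, with $c_0$ small. We choose affine functions $f_1,\dots,f_M$ with coefficients bounded by $C$, points $w_j\in\mathcal A$, and probabilities $\delta_j$. In each case below we need $M$ points at mutual distance at least $C\sqrt\eta$ in a fixed $s$-dimensional set. They exist when $c_0$ is small.

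For $m=1$, choose $w_j\in[1/2,1]^T$ with $|w_i-w_j|^2\ge\eta$. Put
$$f_j(a)=2\langle w_j,a\rangle-|w_j|^2,\qquad\delta_j=\frac{T}{8|w_j|^2}\in[1/8,1/2].$$
Then $f_j(w_j)-\eta\ge\max\{0,f_i(w_j)\}$ for $i\ne j$.

For $m\ge2$, let $\delta_j=1/m$ and $o=(1/2,\dots,1/2)$. For a unit vector $u$, write $q_u(a)=\langle u,a-o\rangle-1/4$.

* If $m=2$, choose separated vectors $u_j$ in the spherical cap $\{u:q_u(0)\ge1/4\}$, which has dimension $T-1$. Set $f_j=q_{u_j}/q_{u_j}(0)$, so that $f_j(0)=1$.
* If $m\ge3$, choose them in the sphere $\{u:q_u(0)=0\}$, which has dimension $T-2$. Set $f_j=q_{u_j}$, so that $f_j(0)=0$.

In both cases let $w_j=o+(1/4+\eta_j)u_j$, where $\eta_j\le C\eta$ is chosen to make $f_j(w_j)=\eta$. The separation $|u_i-u_j|^2\ge8\eta_j$ ensures that $f_i(w_j)\le0$ for $i\ne j$.

For every $m$, define
$$W=\max(0,f_1,\dots,f_M),\qquad\beta_j=\delta_j(1-\delta_j)^{m-1}\ge\frac1{8m}.$$
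Let $W_j$ be $W$ with $f_j$ replaced by $f_j-\eta$. The difference $W-W_j$ lies in $[0,\eta]$. It vanishes unless $f_j$ is the unique maximizer in the definition of $W$. Hence
$$\sum_j(W-W_j)\le\eta.\tag{7}$$

*Step 2: the populations.* Let $C_2$ be a common Lipschitz constant of the $f_j$. Apply Lemma D.1 with
$$\ell_0(a)=-2C_2\sum_ta_t,\qquad\ell_j=\beta_jf_j .$$
Each patient has one of two unobserved types, with equal probabilities.

* Type 1 has independent signals $S_j\sim\mathrm{Bernoulli}(\delta_j)$ and effect curve $1/2-\kappa W$.
* Type 2 has $(S,L)$ drawn from Lemma D.1 and effect curve $1/2+\kappa L$.

This is population $0$. Population $j$ replaces $W$ by $W_j$. Outcomes are Bernoulli. Choose $\kappa=cm^{-4}$ so that all curves are 1-Lipschitz and take values in $[1/4,3/4]$.

The covariates form $M$ blocks of $d$ bits, and any remaining covariates are constant. Given the signals, the blocks are independent of each other and of the other latent variables, and block $j$ is uniform among the strings of parity $S_j$. The law of $X$ is the same in all populations. Each $\mu_j(x,\cdot)$ is an average of concave curves, so it belongs to $\Theta$.

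*Step 3: the best tree in population $0$.* Any $d-1$ bits of a block are uniform and independent of everything outside that block. We can therefore simulate a tree on $X$ by answering the first $d-1$ distinct questions in each block with fair coins. The signal is consulted only at the $d$th question. Conditional on the coins, a tree of height $k$ on $X$ becomes a tree of height at most $m$ on $S$. It suffices to bound the value of trees on $S$.

Such a tree has value $1/2+(\kappa/2)\sum_E\Psi_E(a_E)$. Here the sum is over its leaves $E$, the leaf doses are $a_E$, and
$$\Psi_E(a)=\mathbb E_{\text{type 2}}[L(a)1_E]-\mathbb P_{\text{type 1}}(E)\,W(a).$$
Expand $1_E$ as a polynomial in $S$ and use Lemma D.1. There are three kinds of leaf.

* If the path to $E$ finds at least two signals equal to one, the first term vanishes. Hence $\Psi_E\le0$.
* If it finds exactly one, say $S_j$, the first term is $\beta_jf_j$ and $\mathbb P_{\text{type 1}}(E)\ge\beta_j$. Since $W\ge\max(0,f_j)$, again $\Psi_E\le0$.
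* Exactly one leaf finds only zeros. Let $I$ be the set of signals read on its path. Then $\Psi_E=\ell_0-\sum_{j\in I}\beta_jf_j-\mathbb P_{\text{type 1}}(E)W$. Since $\sum_{j\in I}\beta_j\le1$, the choice of $\ell_0$ makes this largest at $a=0$.

For the last leaf, the values of $\Psi_E(0)$ are as follows.

| | No signal read | One signal read | Two or more read | Maximum $\Psi^*$ |
|---|---|---|---|---|
| $m=1$ | $0$ | $T/8$ | not possible | $T/8$ |
| $m=2$ | $-1$ | $-3/4$ | $-3/4$ | $-3/4$ |
| $m\ge3$ | $0$ | $0$ | $0$ | $0$ |

Thus every $g\in\mathcal G_k$ has $V_0(g)\le v_0$, where $v_0=1/2+\kappa\Psi^*/2$.

*Step 4: a better tree in population $j$.* Let $g_j$ prescribe $w_j$ when $S_j=1$ and $0$ otherwise. Since $S_j$ is the parity of one block, $g_j\in\mathcal G_d$. In population $j$, its zero leaf contributes at least $\Psi^*$, by the table and $W_j\le W$. By Step 1, its other leaf contributes
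$$\beta_jf_j(w_j)-\delta_jW_j(w_j)=\beta_j\eta$$
in all three cases. Therefore $V_j(g_j)\ge v_0+\kappa\eta/(16m)$.

*Step 5: the trial cannot locate $j$.* Let $\phi_j(g)=V_j(g)-V_0(g)$. By (7), $\phi_j\ge0$ and $\sum_j\phi_j\le\kappa\eta$. Likewise, $\sum_j(\mu_j-\mu_0)^2\le\kappa^2\eta^2$ at every $(x,a)$.

Let $P_j$ be the law of the whole trial in population $j$. The chain rule for Kullback–Leibler divergence gives, for every adaptive design,
$$\frac1M\sum_j\mathrm{KL}(P_0\|P_j)\le Cn\kappa^2\eta^2/M.$$
Pinsker's inequality then gives
$$\frac1M\sum_j\mathbb E_j\phi_j(\hat g)\le\kappa\eta\Big(\frac1M+C\kappa\eta\sqrt{n/M}\Big)\le\frac{\kappa\eta}{32m}.$$
The last step uses $M\ge64m$, $\eta\sqrt{n/M}\le c_0$, and a sufficiently small $c_0$.

Since $V_j(\hat g)\le v_0+\phi_j(\hat g)$, the regret averaged over $j$ is at least $\kappa\eta/(32m)$. This is $cm^{-5}n^{-2/(s+4)}$. ∎

### E. Proofs of Proposition 4.2 and Theorem 5.1

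*Proof of Proposition 4.2.* Take constant covariates and Bernoulli outcomes. Suppose the nonnegative regrets of every rule in two populations sum to at least $\Delta$, and the two trial laws are within total variation $1/2$. Then one of the expected regrets is at least $\Delta/4$.

For the first claim, use $\mu_\pm(a)=1/2\pm\eta(a_1-1/2)$ with $\eta=cn^{-1/2}$. The regrets sum to $\eta$, and the divergence is at most $Cn\eta^2$.

For the second, let $h=cn^{-1/(T+2)}$. Given a non-adaptive design, some cube of side $4h$ inside $\mathcal A$ receives at most $Cnh^T$ doses in expectation. Let $o$ be its center, and put
$$\mu_\pm(a)=\tfrac12+\tfrac18\min\{-\|a-o\|_\infty,\ -h\pm(a_1-o_1)/2\}.$$
These curves agree outside the cube and differ by at most $Ch$ inside it. The divergence is therefore at most $Cnh^{T+2}$. Each curve has maximum $1/2-h/12$, while $\mu_++\mu_-\le1-h/4$ everywhere. So the regrets sum to at least $h/12$. ∎

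Theorem 4.1 covers the case $s(m)\ge1$, since its conditions hold for all large $n$ when $p\ge n$ and $k$ is fixed. Proposition 4.2 covers the remaining cases. This completes the proof of Theorem 2.1.

*Proof of Theorem 5.1.* The regimes of height $d$ with doses on the grid also form a class of logarithmic size at most $C\log(pn)$. An average of $r$ such regimes has height $rd$ at every stage. Hence Appendix A and Theorem 3.2(a) prove (c).

For (a), we check that the design of Appendix C can be run stage by stage. Choose $\iota$ uniformly from $\{1,\dots,T+1\}$. The patient is to receive $M_\iota$, rounded down.

Both $M_t$ and $Z_t$ are weighted averages of the vectors $a_g$. Their weights depend only on the external randomization and on the first $t-1$ coordinates of those vectors. At a stage $t<\iota$, the required dose is $B_t/n$. At a stage $t\ge\iota$, it is the rounded coordinate $t$ of $M_\iota$. Both can be computed from the covariates available at stage $t$.

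Because the doses do not affect the covariates, Appendix A applies, with the minimax theorem taken over stage-by-stage strategies. This proves (a).

For (b), make the later covariates constant. A regime of height $k$ reads at most $Tk$ covariates in total, even if it splits on earlier doses. It therefore belongs to $\mathcal G_{Tk}$. The rules $g_j$ of Appendix D are regimes of height $d$. The proof of Theorem 4.1, with $m=\lfloor Tk/d\rfloor\ge3$, gives the bound. ∎
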